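# STABLE RESCALING INVARIANTS ACROSS ZERO WEIGHTS AND SIGN CHANGES

Claude

*Autonomous unpublished manuscript*

## Abstract

On a fixed support and sign pattern, the weights of a ReLU network modulo positive rescaling form a Euclidean space. This description breaks down when a weight vanishes or changes sign. We study the whole quotient, with the length metric it inherits from parameter space, and bound the distortion of its Euclidean representations. For weights without opposite signs, balanced weights preserve distances up to the sharp factor $\pi/\sqrt8<1.111$, on every graph and across all supports. With arbitrary signs, the distortion is below $14$ for every dense feed-forward architecture whose hidden widths are at least two, regardless of depth. On general graphs of depth $L$ it is $\Theta(\sqrt L)$ in the worst case. For pruned layered networks, the length of the shortest detours around an edge controls the distortion from both sides. When detours are short, the worst-case distortion is $\Theta(\sqrt{\log L})$, and no Hilbert-valued representation does better. We also show that, for fixed signs, the minimal number of coordinates suffices through zero weights, with distortion independent of width.

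## 1 Introduction

A graph analysis of a ReLU network should not depend on how scale is shared between the incoming and outgoing weights of a hidden unit. Path products and canonical representatives remove this dependence (Meng et al., 2019; Stock et al., 2019; Stock & Gribonval, 2023). Analyses that compare checkpoints need more than invariance: distances between representations should reflect distances between orbits.

The main theorem of Anonymous (2026, Theorem 4.1), which we call the *fixed-support theorem*, provides this when the support $S$ and all signs are fixed. It shows that projecting the log magnitudes is an isometry from the orbit space onto $\mathbb R^{q_S}$. In that metric a zero weight is infinitely far away. The theorem therefore cannot compare a network with a pruned copy, or with a later checkpoint in which one sign has changed. The same paper leaves open the construction of compact representations that stay stable when weights vanish.

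Removing the hypothesis forces two changes. An edge must count for less as it disappears, and isometry must be relaxed to bounded distortion (Section 3.3). We weight each edge by its balanced magnitude, which gives the metric in which gradient flow moves from a balanced initialization.

*How accurately can invariant coordinates represent the rescaling quotient when weights may vanish and change sign?*

**Contributions.**

1. We extend the fixed-support theorem to all weights. The distortion is at most $\pi/\sqrt8$ without sign changes, below $14$ for dense architectures with hidden widths at least two, and at most $\pi/\sqrt8+\sqrt{2L}$ in general.
2. For fixed signs, we give stable coordinates across all supports whose number equals the quotient dimension.
3. For every layered graph, we bound the distortion above and below by a combinatorial detour number.
4. We prove lower bounds for representations in Hilbert spaces of any dimension. They show that polynomial dependence on depth is unavoidable on some graphs, and that our bound for short detours has optimal order.

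## 2 Related work

**Balanced weights.** Choosing the point of least norm on an orbit goes back to Kempf & Ness (1979) and, over the reals, Richardson & Slodowy (1990). For ReLU networks it is Equi-normalization (Stock et al., 2019), and gradient flow preserves the resulting balance (Du et al., 2018). Nurisso et al. (2026) study the connectivity and singularities of the sets with prescribed balance. Closest to this paper, Leroy et al. (2026) prove that the balanced set is homeomorphic to the quotient by rescaling. We use this representative and claim no novelty for it. Our results are quantitative statements about its geometry.

**Stable invariants.** Bi-Lipschitz invariant theory studies quotients by groups of isometries (Cahill et al., 2023; Blum-Smith et al., 2025), whereas rescaling is not an isometry of parameter space. Gonon et al. (2024) bound the distance between network functions by a path metric, for parameters without opposite signs.

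**Intrinsic and Euclidean distances.** A set on which these distances are comparable is called Lipschitz normally embedded (Birbrair & Mostowski, 2000). Determinantal varieties are examples (Kerner et al., 2018). We are not aware of an earlier bound of this kind for balanced networks. Our proofs borrow two familiar ideas from information geometry: mixture paths and the convexity of Fisher information. Two of the lower bounds use the cube inequality of Enflo (1969).

## 3 Computation graphs and the rescaling quotient

### 3.1 Graphs and flows

Let $\Gamma$ be a finite directed acyclic multigraph with edges $E$, hidden vertices $V_H$, and boundary vertices $V_B$. The boundary consists of the inputs, the outputs, and a source for biases. A *boundary path* $\gamma$ is a directed path with both ends in $V_B$ and interior in $V_H$. Its indicator vector is $\chi_\gamma$.

We assume that every edge and hidden vertex lies on a boundary path. Other edges vanish on all closed orbits and can be deleted. The *depth* $L$ is the largest number of edges in a boundary path.

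Define $B$ by $(B^{\mathsf T}\alpha)_e=\alpha_{t(e)}-\alpha_{s(e)}$, where $\alpha\in\mathbb R^{V_H}$ is extended by zero to the boundary. The group $\mathcal D_+$ acts by $w\mapsto \exp(B^{\mathsf T}\alpha)\,w$. Products, powers, and absolute values of vectors are entrywise, and unmarked norms are Euclidean. Let $\Pi$ be the orthogonal projector onto $\ker B$, which has dimension $q=|E|-|V_H|$.

A *flow* is a vector $f\ge0$ with $Bf=0$. Every flow is a nonnegative combination of the vectors $\chi_\gamma$ (Anonymous, 2026, Lemma B.1).

Two classes of graphs will be important.

- A *dense architecture* is obtained from an acyclic multigraph of hidden and boundary blocks. Each block is replaced by its units, and each arrow by all edges between its two blocks. This includes MLPs, with or without biases and trainable skip matrices.
- A graph is *layered* if $V_H$ is divided into layers and every edge between hidden vertices goes from one layer to the next. Every pruning mask of an MLP gives a layered graph.

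### 3.2 The balanced representative

The *balanced set* and its nonnegative part are
$$Z=\{w\in\mathbb R^E:Bw^2=0\},\qquad Z_+=Z\cap\mathbb R_{\ge0}^E.$$
The following statement is known (see Leroy et al., 2026). Appendix A includes a short proof.

**Proposition 3.1 (Balanced representative).** *The closure of the orbit of $w$ contains exactly one point $\operatorname{Bal}(w)$ of $Z$, namely its point of least norm. The map $\operatorname{Bal}:\mathbb R^E\to Z$ is continuous.*

Every continuous Hausdorff-valued invariant factors through $\operatorname{Bal}$. We therefore take $Z$ as the quotient across all supports and signs.

### 3.3 Distance and distortion

Let $d(w,w')$ be the infimum of the lengths of curves in $Z$ from $w$ to $w'$.

To compare $d$ with the metric $d_Q$ of the fixed-support theorem, take a smooth curve $w(t)$ with fixed signs, whose support $S$ is a fixed union of boundary paths. Put $y=\log|w_S|$ and $b=\operatorname{Bal}(w)$. Its speeds in the two metrics are
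$$\min_\alpha\|\dot y-B_S^{\mathsf T}\alpha\|\quad\text{for }d_Q,
\qquad
\min_\alpha\|b_S\,(\dot y-B_S^{\mathsf T}\alpha)\|\quad\text{for }d\tag{1}$$
(Appendix A). Thus $d$ is the same quotient metric with edges weighted by their balanced magnitudes.

The exponent in this weighting is immaterial. For $p>0$, use weights $|b|^{p/2}$ with $b$ the point of least $\sum_e|b_e|^p$. The substitution $w\mapsto\operatorname{sgn}(w)|w|^{p/2}$ identifies the resulting space with $(Z,d)$, up to scale. The unweighted case, formally $p=0$, is $d_Q$.

A *representation* is an injective map $\Phi$ from $Z$, or a subset of $Z$, into a Hilbert space. Its *distortion* is the least $D$ such that, for some $s>0$,
$$d(w,w')/D\le s\|\Phi(w)-\Phi(w')\|\le d(w,w')\qquad\text{for all }w,w'.$$
The balanced weights themselves have distortion
$$\kappa(\Gamma)=\sup_{w\ne w'\in Z}\frac{d(w,w')}{\|w-w'\|}.$$

Distortion one is not attainable in general. For the two-edge network, $Z$ consists of four rays. The origin is a metric midpoint of every pair of its four unit vectors, which cannot happen in a Hilbert space.

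## 4 Stable invariants for positive rescaling

### 4.1 The quotient across all supports

Call $w,w'$ *sign compatible* if $w_ew'_e\ge0$ for every edge. Their supports may be unrelated.

**Theorem 4.1 (Global rescaling quotient).** *Let $w,w'\in Z$. Then $\|w-w'\|\le d(w,w')$, and the following bounds hold.*

(a) ***Zero weights.*** *If $w,w'$ are sign compatible, then*
$$d(w,w')\le\frac{\pi}{\sqrt8}\,\|w-w'\|.$$
*No smaller constant holds for all graphs.*

(b) ***Arbitrary signs.*** *On every graph of depth $L$,*
$$d(w,w')\le\Big(\frac{\pi}{\sqrt8}+\sqrt{2L}\Big)\|w-w'\|.$$

(c) ***Dense architectures.*** *If $\Gamma$ is dense and every hidden block has at least two units, then*
$$d(w,w')\le\Big(\frac{\pi}{\sqrt8}+\pi\sqrt{15}\Big)\|w-w'\|\le14\,\|w-w'\|.$$

*Proof sketch.* Squared balanced weights are flows, and flows can be interpolated linearly. The energy of the resulting curve is exactly $\frac{\pi^2}{8}\|w-w'\|^2$. To change a sign, all flow must first leave that edge. Switching off entire paths gives (b). In a dense architecture, flow can instead move to other units of the same blocks. A random schedule with six rounds does this at constant expected cost per unit of flow. Appendices B.1 and B.2 give the proofs.

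Theorem 4.1 uses $|E|$ coordinates. For fixed signs, the count $q$ of the fixed-support theorem can be retained through zero weights. Changing signs is an isometry of $Z$, so it suffices to treat $Z_+$.

**Theorem 4.2 (Minimal coordinates through zero weights).** *There is a representation $Z_+\to\mathbb R^q$ with distortion at most*
$$\min\{\,2L\exp(3L^{1/3}),\ 2|E|\,\}.$$
*No continuous injection $Z_+\to\mathbb R^k$ exists for $k<q$.*

*Proof sketch.* Balance determines the norm of a unit's incoming weights from its outgoing weights, so one coordinate per unit can be dropped. We choose the remaining coordinates so that reconstruction errors grow slowly from layer to layer. The second bound is achieved by $w\mapsto\Pi w$. See Appendix B.3.

The restriction on signs is needed, since the four rays above have $q=1$.

### 4.2 Pruned networks

A pruning mask can remove the alternative routes used in Theorem 4.1(c). We measure this loss as follows.

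Merge all boundary vertices into one. A *signed cycle* is the vector $c\in\{0,\pm1\}^E$ obtained by traversing a simple undirected cycle of the merged graph, with $+1$ on edges traversed forwards and $-1$ on edges traversed backwards. For an edge $e$ of a boundary path $\gamma$, a *detour* is a signed cycle with
$$c_e=-1,\qquad \chi_\gamma+c\ge0.$$
Thus $\chi_\gamma+c$ is a flow avoiding $e$. The *detour number* $\rho$ is the maximum, over all $(\gamma,e)$, of the length of a shortest detour. Since $-\chi_\gamma$ is a detour, $\rho\le L$.

**Theorem 4.3 (Detours control distortion).** *Every layered graph satisfies*
$$\tfrac14\sqrt\rho\ \le\ \kappa(\Gamma)\ \le\ 9\rho\sqrt{1+\log L}.$$

*Proof sketch.* Each edge changes sign at an independent random time. A path takes its detour during a window short enough to avoid conflicts, or is switched off if that is cheaper. Integrating the cost of short windows produces the logarithm. The lower bound decomposes any flow avoiding $e$ into detours. See Appendix B.4.

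In particular, a family of layered graphs has $\kappa$ polylogarithmic in depth if and only if its detour number is polylogarithmic in depth.

## 5 Limits of other representations

One might hope to improve these bounds with different or additional coordinates. Call a representation $\Phi=(\Phi_e)_{e\in E}$ *sign local* if each Hilbert-valued edge attribute $\Phi_e(w)$ depends only on $|w|$ and $\operatorname{sgn}(w_e)$. This covers every canonicalization that computes new magnitudes from old magnitudes and keeps the signs.

**Theorem 5.1 (Distortion lower bounds).**

(a) ***Edge attributes.*** *On a chain of $L$ edges, every sign-local representation of $Z$ has distortion at least $\sqrt L$.*

(b) ***Short detours.*** *For every $L\ge4$, there is a layered graph of depth $L$ with $\rho\le4$ on which every representation of $Z$ has distortion at least $\frac19\sqrt{\log(L-2)}$.*

(c) ***General masks.*** *For every integer $m\ge2$, there is a layered graph of depth $2m^2+1$ on which every representation of $Z$ has distortion at least $\sqrt m/45$.*

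*Proof sketch.* On a chain, changing one sign costs as much as changing all signs. For (b) and (c), we construct edges whose signs are cheap to change separately but expensive to change together. Enflo's inequality turns this into a lower bound. Appendix C gives the constructions.

**Table 1:** Worst-case distortion at depth $L$.

| Setting | Balanced weights | Best Hilbert representation |
|---|---|---|
| Any graph, fixed signs, all supports | $\le\pi/\sqrt8$ | $\Theta(1)$ |
| Dense, hidden widths $\ge2$, all signs | $<14$ | $\Theta(1)$ |
| Layered, $\rho\le4$, all signs | $\Theta(\sqrt{\log L})$ | $\Theta(\sqrt{\log L})$ |
| Any graph, all signs | $\Theta(\sqrt L)$ | $\Omega(L^{1/4})$ and $O(\sqrt L)$ |

## 6 Reliability consequences

The constant $\kappa$ also has a meaning that does not refer to $d$. It is the cost of removing a same-sign hypothesis from a stability estimate.

**Proposition 6.1 (Removing a sign restriction).** *Let $h$ map $Z$ to a metric space $(Y,d_Y)$. Suppose*
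$$d_Y(h(w),h(w'))\le M\|w-w'\|$$
*for all sign-compatible pairs. Then the same bound holds for all pairs with $M$ replaced by $\kappa(\Gamma)M$. On any given graph, no factor smaller than $(\sqrt8/\pi)\kappa(\Gamma)$ works for every $h$.*

For an MLP with hidden widths at least two, the cost is less than $14$. By Theorem 5.1, it can grow without bound when the estimate is available only on a pruning mask.

## 7 Conclusion

The Euclidean description of the rescaling quotient extends through zero weights and sign changes, with a universal constant for dense architectures of hidden width at least two. On sparse graphs, the loss depends on how easily flow can avoid an edge.

Three gaps remain. The optimal distortion of unrestricted representations on general graphs lies between $L^{1/4}$ and $L^{1/2}$. The powers of $\rho$ in Theorem 4.3 do not match. We also do not know whether the distortion in Theorem 4.2 can be made constant.

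## References

Anonymous. Invariant graph properties for neural computation graphs. Submitted to ICLR 2027, 2026.

L. Birbrair and T. Mostowski. Normal embeddings of semialgebraic sets. *Michigan Mathematical Journal*, 47, 2000.

B. Blum-Smith, H. Derksen, D. G. Mixon, Y. Qaddura, and B. Vose. Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425, 2025.

J. Cahill, J. W. Iverson, and D. G. Mixon. Towards a bilipschitz invariant theory. arXiv:2305.17241, 2023.

S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In *NeurIPS*, 2018.

P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Arkiv för Matematik*, 8, 1969.

A. Gonon, N. Brisebarre, E. Riccietti, and R. Gribonval. A rescaling-invariant Lipschitz bound based on path-metrics for modern ReLU network parameterizations. arXiv:2405.15006, 2024.

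G. Kempf and L. Ness. The length of vectors in representation spaces. In *Algebraic Geometry*, Lecture Notes in Mathematics 732, 1979.

D. Kerner, H. M. Pedersen, and M. A. S. Ruas. Lipschitz normal embeddings in the space of matrices. *Mathematische Zeitschrift*, 290, 2018.

P. Leroy, M. Nurisso, and F. Vaccarino. Rescaling shapes the geometry and dynamics of learning in ReLU networks. arXiv:2612.06200, 2026.

Q. Meng et al. $\mathcal G$-SGD: Optimizing ReLU neural networks in its positively scale-invariant space. In *ICLR*, 2019.

M. Nurisso, P. Leroy, G. Petri, and F. Vaccarino. Topology and geometry of the learning space of ReLU networks: Connectivity and singularities. arXiv:2602.00693, 2026.

R. W. Richardson and P. J. Slodowy. Minimum vectors for real reductive algebraic groups. *Journal of the London Mathematical Society*, 42, 1990.

G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112, 1989.

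P. Stock, B. Graham, R. Gribonval, and H. Jégou. Equi-normalization of neural networks. In *ICLR*, 2019.

P. Stock and R. Gribonval. An embedding of ReLU networks and an analysis of their identifiability. *Constructive Approximation*, 57, 2023.

## A Proofs for Section 3

*Proof of Proposition 3.1.* Suppose $b,b'\in Z$ have the same products along all boundary paths. By flow decomposition, the support of each is the union of the paths with nonzero product, so they have a common support $S$. The vector $\log|b_S|-\log|b'_S|$ is orthogonal to each boundary path in $S$, and hence to both flows $b^2$ and $b'^2$. Therefore
$$\sum_{e\in S}(b_e^2-b_e'^2)(\log|b_e|-\log|b'_e|)=0.$$
Every term is nonnegative, which forces $|b|=|b'|$.

The orbit closure of $w$ is closed and invariant, so it has a point $b$ of least norm. Differentiating the squared norm along rescalings gives $Bb^2=0$. Every point of the closure has the path products of $w$, and has the signs of $w$ on its support. The first paragraph now gives uniqueness.

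Let $w_n\to w$. The points $\operatorname{Bal}(w_n)$ are bounded, since $\|\operatorname{Bal}(w_n)\|\le\|w_n\|$. Any limit point is balanced and has the path products of $w$, so its magnitudes are $|\operatorname{Bal}(w)|$. On its support $w_e\ne0$, so its signs are those of $w$. This proves continuity. □

*Proof of (1).* The first expression is the line element of $d_Q$ by definition. The orbit of $w$ is closed when its support is a union of boundary paths (Anonymous, 2026, Theorem 4.4(a)). Hence $b=\exp(B^{\mathsf T}\beta)w$ for some $\beta$.

The matrix $B_S\operatorname{diag}(b_S^2)B_S^{\mathsf T}$ is invertible on the hidden vertices incident to $S$. The implicit function theorem lets us choose $\beta$ smoothly, and $\dot b_S=b_S(\dot y+B_S^{\mathsf T}\dot\beta)$. Differentiating $Bb^2=0$ shows that $\dot b_S$ is orthogonal to every vector $b_S\,(B_S^{\mathsf T}\alpha)$. Thus $\|\dot b\|$ is the second minimum in (1). □

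## B Proofs and supplementary results for Section 4

The *energy* of a Lipschitz curve $u:[0,1]\to\mathbb R^E$ is $\mathcal E(u)=\int_0^1\|\dot u\|^2dt$. Its length is at most $\sqrt{\mathcal E(u)}$, with equality at constant speed. Traversing the curve in time $\tau$ divides its energy by $\tau$. We often use
$$\|\sqrt f-\sqrt g\|^2\le\|f-g\|_1\qquad(f,g\ge0).\tag{2}$$

We also use the standard *conformal decomposition*. Every $x\in\ker B$ is a nonnegative combination of signed cycles $c$ with $c_ex_e>0$ on $\operatorname{supp}c$. To obtain it, reverse the edges where $x$ is negative and repeatedly subtract directed cycles in the merged graph.

### B.1 Interpolation and sign changes

**Lemma B.1 (Interpolation).** *For $a,b\in Z_+$, the curve*
$$u(t)=\big(a^2\cos^2(\pi t/2)+b^2\sin^2(\pi t/2)\big)^{1/2}$$
*lies in $Z_+$ and has energy $\frac{\pi^2}{8}\|a-b\|^2$.*

*Proof.* The vector $u(t)^2$ is a convex combination of flows. Fix an edge, put $s=\pi t/2$, and write $u_e=\|z\|$ with $z=(a_e\cos s,b_e\sin s)$. This shows that $u$ is Lipschitz. Since $\det(z,z')=a_eb_e$,
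$$\Big(\frac{du_e}{ds}\Big)^2=\|z'\|^2-\frac{a_e^2b_e^2}{\|z\|^2}$$
wherever $z\ne0$. If $a_eb_e>0$, then $a_eb_e/\|z\|^2$ is the angular velocity of $z$, whose integral is $\pi/2$. In all cases,
$$\int_0^{\pi/2}\Big(\frac{du_e}{ds}\Big)^2ds=\frac\pi4(a_e^2+b_e^2)-\frac\pi2a_eb_e=\frac\pi4(a_e-b_e)^2.$$
Multiply by $\pi/2$ and sum over edges. □

The next lemma reduces sign changes to a problem about single paths.

**Lemma B.2 (Schedules).** *Suppose that for every $F\subseteq E$ one can choose random times $t_e\in[0,1]$, $e\in F$, and for every boundary path $\gamma$ a random Lipschitz curve $u_\gamma$ in $Z_+$, such that*
$$u_\gamma(0)=u_\gamma(1)=\chi_\gamma,\qquad
u_{\gamma,e}(t_e)=0\ \ (e\in F),\qquad
\mathbb E\,\mathcal E(u_\gamma)\le K|\gamma\cap F|.$$
*Then $\kappa(\Gamma)\le\pi/\sqrt8+\sqrt{K/2}$.*

*Proof.* Given $w\in Z$, write $w^2=\sum_\gamma\lambda_\gamma\chi_\gamma$ with $\lambda_\gamma\ge0$, and put
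$$u=\Big(\sum_\gamma\lambda_\gamma u_\gamma^2\Big)^{1/2}.$$
This is a loop in $Z_+$ based at $|w|$, and $u_e(t_e)=0$ for $e\in F$. Each coordinate $u_e$ is the norm of $(\sqrt{\lambda_\gamma}\,u_{\gamma,e})_\gamma$. The norm is $1$-Lipschitz, so
$$\mathbb E\,\mathcal E(u)\le\sum_\gamma\lambda_\gamma\,\mathbb E\,\mathcal E(u_\gamma)\le K\|w_F\|^2.$$
Choose an outcome with at most this energy. Give $u$ the signs of $w$, with arbitrary signs at zero weights, and reverse the sign of each $e\in F$ at time $t_e$. The resulting curve is continuous, lies in $Z$, and has the same energy. If $w^F$ denotes $w$ with the signs in $F$ reversed, we obtain
$$d(w,w^F)\le\sqrt K\,\|w_F\|.\tag{3}$$

Now take $w,w'\in Z$ and put $\delta=w-w'$. Split the edges with $w_ew'_e<0$ into $F$, where $|w_e|\le|w'_e|$, and the remainder $F'$. Then
$$\|w_F\|+\|w'_{F'}\|\le\tfrac12\big(\|\delta_F\|+\|\delta_{F'}\|\big)\le\|\delta\|/\sqrt2.$$
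The points $w^F$ and $(w')^{F'}$ lie in a common closed orthant, at Euclidean distance $\||w|-|w'|\|\le\|\delta\|$. Join them by Lemma B.1 and apply (3) at both ends. □

### B.2 The global quotient

*Proof of Theorem 4.1.* The lower bound holds because a curve is at least as long as its chord.

**(a)** Change signs so that both points lie in $Z_+$ and apply Lemma B.1.

For sharpness, take a chain of $\ell$ edges ending in a hidden vertex with two output edges. A point of $Z_+$ has weight $r$ on the chain and output weights $(r\cos\theta,r\sin\theta)$, with $0\le\theta\le\pi/2$. The line element is $(\ell+1)dr^2+r^2d\theta^2$, which is that of a flat sector of angle $\pi/(2\sqrt{\ell+1})$. The two points with $r=1$ and $\theta\in\{0,\pi/2\}$ have Euclidean distance $\sqrt2$ and intrinsic distance
$$2\sqrt{\ell+1}\,\sin\frac{\pi}{4\sqrt{\ell+1}}\longrightarrow\frac\pi2.$$

**(b)** In Lemma B.2 take all $t_e=1/2$. Let $u_\gamma(t)=|1-2t|\chi_\gamma$ if $\gamma$ meets $F$, and let $u_\gamma$ be constant otherwise. The energy in the first case is $4|\gamma|$, so $K=4L$ works.

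**(c)** Color the units of each hidden block $0$ or $1$, using both colors. Toss an independent fair coin $\omega\in\{0,1\}$ for each arrow between hidden blocks. Partition $F$ into six classes.

- For $i\in\{0,1\}$, the class $F_i$ contains the edges whose hidden endpoints all have color $i$. Edges with no hidden endpoint go in $F_0$.
- Each remaining edge joins hidden units of different colors. It belongs to $F_{i,\omega}$ if its tail has color $i$ and its arrow has coin $\omega$.

For each boundary path $\gamma$ and class $C$, we construct a boundary path $\gamma_C$, possibly empty, that avoids $C$. By density, we may move any hidden vertex of $\gamma$ to another unit of its block while keeping the same arrows.

Suppose $C=F_i$. If $\gamma$ is a single edge in $C$, take $\gamma_C$ empty. Otherwise, for each edge of $\gamma\cap C$, move one hidden endpoint to a unit of color $1-i$. Every altered edge has an endpoint of color $1-i$, and every edge of $\gamma\cap C$ is altered. Thus $\gamma_C$ avoids $C$, and $|\gamma\triangle\gamma_C|\le4|\gamma\cap C|$.

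Suppose $C=F_{i,\omega}$. Divide the edges of $\gamma$ between hidden vertices into maximal runs of equal coins. For each run containing an edge of $C$, move all vertices of that run to units of color $0$. Edges in these runs now have equal endpoint colors. The other runs with coin $\omega$ are unchanged, because distinct runs with the same coin share no vertex. All remaining edges have the other coin or a boundary endpoint. Hence $\gamma_C$ avoids $C$.

Treating a run of $s$ edges contributes at most $2(s+2)$ to $|\gamma\triangle\gamma_C|$. The arrows of $\gamma$ are distinct, so the run containing a given edge has expected length at most $1+2\sum_{j\ge1}2^{-j}=3$. Each edge of $\gamma\cap F$ lies in exactly one class. Consequently
$$\mathbb E\sum_C|\gamma\triangle\gamma_C|\le10\,|\gamma\cap F|.$$

Assign each class its own time interval of length $1/6$, and let $t_e$ be the midpoint of the interval for the class of $e$. During the interval for $C$, move from $\chi_\gamma$ to $\chi_{\gamma_C}$ and back by Lemma B.1, using time $1/12$ each way. The energy is
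$$2\cdot12\cdot\frac{\pi^2}{8}|\gamma\triangle\gamma_C|=3\pi^2|\gamma\triangle\gamma_C|.$$
Lemma B.2 applies with $K=30\pi^2$. □

### B.3 Minimal coordinates

*Proof of Theorem 4.2.* The strictly positive part of $Z_+$ is homeomorphic, by squaring, to a nonempty open subset of $\ker B$. Invariance of domain excludes $k<q$, as in Anonymous (2026, Corollary 4.2).

**Coordinates at one unit.** Put $\eta=L^{-1/3}$ and $\psi(\varphi)=\eta\sinh(\varphi/\eta)$. In $\mathbb R^k$ let $\nu=\mathbf 1/\sqrt k$. A point of the half-space $\langle x,\nu\rangle\ge0$ can be written as
$$x=r(\cos\varphi\,\nu+\sin\varphi\,\xi),\qquad r=\|x\|,\quad 0\le\varphi\le\pi/2,$$
with $\xi$ a unit vector in $\nu^\perp$. Define
$$Y(x)=r\psi(\varphi)\,\xi\in\nu^\perp\cong\mathbb R^{k-1}.$$
For $k=1$ this has no coordinates, and (4) and (5) below are trivial.

The map $x\mapsto(r,Y(x))$ is a homeomorphism onto the convex cone $\{(r,y):\|y\|\le r\psi(\pi/2)\}$. It is a diffeomorphism for $r>0$, because $\psi$ is smooth and odd with $\psi'\ge1$. The derivative of its inverse in $r$ has norm
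$$\sqrt{1+(\psi/\psi')^2}\le\sqrt{1+\eta^2}.$$
The derivative of the inverse in $y$ has singular values $1/\psi'$ and $\sin\varphi/\psi$, both at most $1$. Integrating along a segment in the cone gives
$$\|x-x'\|\le\sqrt{1+\eta^2}\,\big|\|x\|-\|x'\|\big|+\|Y(x)-Y(x')\|.\tag{4}$$

Let $M=\cosh(\pi/(2\eta))$. The nonzero singular values of $DY$ are $\sqrt{\psi^2+\psi'^2}\le\sqrt2M$ and $\psi/\sin\varphi\le\pi M/2$. The half-space is convex, so
$$\|Y(x)-Y(x')\|\le\tfrac\pi2M\|x-x'\|.\tag{5}$$

**Coordinates on the graph.** Let $\Theta(w)$ consist of the weights of all edges ending at the boundary, together with $Y(w_{\mathrm{in}(v)})$ for every hidden $v$. There are $|E|-|V_H|=q$ coordinates. By (5), $\Theta$ is $\frac\pi2M$-Lipschitz.

Let $w,w'\in Z_+$ and $\delta=w-w'$. Define the height of a hidden vertex as the largest number of edges following it on a boundary path. Let $V_j$ be the set of hidden vertices of height $j$, for $1\le j\le L-1$.

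Let $A_0$ be the set of edges ending at the boundary. Obtain $A_j$ from $A_{j-1}$ by removing the edges leaving $V_j$ and adding those entering $V_j$. Heights decrease along edges, so all removed edges do belong to $A_{j-1}$. The sets $A_0,\dots,A_{L-1}$ cover $E$.

Balance gives
$$\big|\|w_{\mathrm{in}(v)}\|-\|w'_{\mathrm{in}(v)}\|\big|\le\|\delta_{\mathrm{out}(v)}\|.$$
Let $\Delta_j$ be the part of $\Theta(w)-\Theta(w')$ belonging to $V_j$, and put $\Delta_0=\delta_{A_0}$. By (4) and Minkowski's inequality,
$$\|\delta_{A_j}\|\le\sqrt{1+\eta^2}\,\|\delta_{A_{j-1}}\|+\|\Delta_j\|.$$
Iteration and Cauchy–Schwarz give $\|\delta_{A_j}\|\le\sqrt L\exp(\eta^2L/2)\|\Theta(w)-\Theta(w')\|$. Summing the squares over $j$ yields
$$\|\delta\|\le L\exp(\eta^2L/2)\,\|\Theta(w)-\Theta(w')\|.$$
With Theorem 4.1(a), the distortion is at most
$$\frac{\pi}{\sqrt8}\cdot\frac\pi2\,L\exp\Big(\frac{\pi+1}{2}L^{1/3}\Big)\le2L\exp(3L^{1/3}).$$

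**Projected coordinates.** This step is a graph instance of the boundedness of scaled projections (Stewart, 1989). Suppose $\delta\ne0$. The vector $w^2-w'^2\in\ker B$ has the same signs as $\delta$. Its conformal decomposition contains a signed cycle $c$ through an edge where $|\delta_e|$ is largest. Then
$$\|\delta\|_\infty\le\langle c,\delta\rangle=\langle c,\Pi\delta\rangle\le\sqrt{|E|}\,\|\Pi\delta\|.$$
Hence $\|\Pi\delta\|\le\|\delta\|\le|E|\,\|\Pi\delta\|$. By Theorem 4.1(a), $\Pi$ has distortion at most $2|E|$. □

### B.4 Detours

*Proof of Theorem 4.3.* Give level $j-\frac12$ to edges entering hidden layer $j$, and level $j+\frac12$ to edges leaving it. Layering makes this consistent. A boundary path has at most one edge at each level, and edges sharing a hidden vertex differ in level by at most one.

A simple cycle visits the merged boundary at most once. Its edges can therefore be listed so that consecutive edges share a hidden vertex. An edge with no hidden endpoint needs no level: it is a loop in the merged graph and belongs to no other simple cycle.

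**Upper bound.** Choose the times $t_e$, $e\in F$, independently and uniformly in $[1/4,3/4]$. Fix a boundary path $\gamma$. For every $e\in\gamma\cap F$, choose a detour $c^e$ of length at most $\rho$.

Let $N_e$ consist of the edges $a\in F\setminus\{e\}$ for which one of the following holds:

- $a\in\operatorname{supp}c^e$;
- $a\in\gamma$, and the supports of $c^a$ and $c^e$ intersect.

All edges of $c^e$ lie within $\rho-1$ levels of $e$. Edges of the second kind therefore lie on $\gamma$ within $2(\rho-1)$ levels of $e$. Thus $|N_e|\le5\rho$. Put
$$\tau_e=\min\Big\{\tfrac12,\ \min_{a\in N_e}|t_a-t_e|\Big\},\qquad
I_e=(t_e-\tau_e/2,\ t_e+\tau_e/2).$$
Almost surely $\tau_e>0$. Define a nonnegative curve by
$$u_\gamma(t)^2=\chi_\gamma+\sum_{e\in\gamma\cap F}\mathbf 1_{I_e}(t)\cos^2\!\Big(\frac{\pi(t-t_e)}{\tau_e}\Big)\,c^e.\tag{6}$$

If two detours share an edge, their windows are disjoint. Each coordinate is therefore affected by at most one detour at a time, and the right side of (6) is a flow.

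Let $a\in F$. At time $t_a$, no detour $c^e$ with $e\ne a$ and $a\in\operatorname{supp}c^e$ is active. If $a\notin\gamma$, its coordinate is then zero. If $a\in\gamma$, its own detour makes it zero. Hence $u_{\gamma,a}(t_a)=0$.

On the support of $c^e$, the window $I_e$ consists of two interpolations from Lemma B.1, each of duration $\tau_e/2$. By (2), their total energy is at most $\pi^2\rho/(2\tau_e)\le5\rho/\tau_e$.

A second admissible curve is $\max\{0,|4t-2|-1\}\chi_\gamma$. It vanishes on $[1/4,3/4]$ and has energy at most $8L$. Taking the cheaper of the two curves gives
$$\mathcal E(u_\gamma)\le\sum_{e\in\gamma\cap F}\min\{8L,\ 5\rho/\tau_e\}.$$
A union bound gives $\mathbb P(\tau_e<s)\le20\rho s$ for all $s>0$. Each summand therefore has expectation at most
$$\int_0^{8L}\min\{1,\ 100\rho^2/x\}\,dx\le100\rho^2(1+\log L).$$
Lemma B.2 gives $\kappa\le\pi/\sqrt8+\rho\sqrt{50(1+\log L)}\le9\rho\sqrt{1+\log L}$.

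**Lower bound.** Since $\kappa\ge1$, we may assume $\rho\ge2$. Choose $(\gamma,e)$ whose shortest detour has length $\rho$. Let $w=\chi_\gamma$, and let $w'$ be $w$ with the sign of $e$ reversed. Then $\|w-w'\|=2$.

Any curve in $Z$ joining them contains a point $z$ with $z_e=0$. Its length is at least $2h$, where $h=\||z|-\chi_\gamma\|$.

Decompose $z^2-\chi_\gamma$ conformally. The cycles containing $e$ have total coefficient one. They are negative at $e$ and can be negative only on $\gamma$, so they are detours and have at least $\rho$ edges.

Let $W$ be the set of edges within $\rho-1$ levels of $e$. Each of these cycles has at least $\rho$ edges in $W$: take $\rho$ consecutive edges containing $e$ in the listing described above. Also $|\gamma\cap W|\le2\rho$. Writing $x=|z|-\chi_\gamma$, we obtain
$$\rho\le\sum_{a\in W}|z_a^2-\chi_{\gamma,a}|
\le\sum_{a\in W}x_a^2+2\sum_{a\in\gamma\cap W}|x_a|
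\le h^2+2h\sqrt{2\rho}.$$
Thus $h\ge(\sqrt3-\sqrt2)\sqrt\rho\ge\sqrt\rho/4$ for every curve, and $\kappa\ge\sqrt\rho/4$. □

## C Proofs for Section 5

*Proof of Theorem 5.1(a).* On a chain, $Z$ is the union of the rays through $\{\pm1\}^L$. Any two of these sign vectors have intrinsic distance $2\sqrt L$. Let $a_e$ be the distance between the two values of $\Phi_e$ at magnitudes $\mathbf 1$. Reversing $e$ alone moves $\Phi$ by $a_e$. Reversing all edges moves it by $(\sum_ea_e^2)^{1/2}\ge\sqrt L\min_ea_e$. □

For the other parts we use Enflo's inequality. Every Hilbert-valued function $\phi$ on $\{\pm1\}^n$ satisfies
$$\mathbb E\|\phi(\sigma)-\phi(-\sigma)\|^2\le\sum_{i=1}^n\mathbb E\|\phi(\sigma)-\phi(\sigma^i)\|^2,$$
where $\sigma$ is uniform and $\sigma^i$ is $\sigma$ with its $i$th sign reversed.

**Lemma C.1 (Sign cubes).** *Let $f$ be a flow that is positive on distinct edges $o_1,\dots,o_n$. Let $w^\sigma$ be $\sqrt f$ with sign $\sigma_i$ on $o_i$. Suppose that:*

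- *for each $i$, some flow $g_i$ vanishes on $o_i$ and satisfies $\|f-g_i\|_1\le A$;*
- *$d(w^\sigma,w^{-\sigma})\ge\Lambda$ for every $\sigma$.*

*Then every representation of $Z$ has distortion $D$ with $D^2\ge2\Lambda^2/(\pi^2nA)$.*

*Proof.* Interpolate from $\sqrt f$ to $\sqrt{g_i}$ and return with the opposite sign on $o_i$. Lemma B.1 and (2) give $d(w^\sigma,w^{\sigma^i})^2\le\pi^2A/2$. Applying Enflo's inequality to $\sigma\mapsto s\Phi(w^\sigma)$ gives $\Lambda^2/D^2\le n\pi^2A/2$. □

*Proof of Theorem 5.1(b).* Put $\ell=L-2$ and $n=2\ell$. Take $n$ hidden hubs, with an edge $o_i$ from hub $i$ to the output.

For each pair $\{i,j\}$, add a separate column of $\ell$ hidden layers of width two. Join the input to both units of its first layer, join consecutive layers completely, and join both units of its last layer to hubs $i$ and $j$. This graph is layered and has depth $L$.

A path can avoid an edge incident to a column by moving to the other unit in that layer. It can avoid $o_i$ by using the other hub of its column. Both detours have length four, so $\rho\le4$.

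Let $f$ send one unit of flow through each column and divide it equally between the two hubs. Redirecting all flow at hub $i$ to the other hubs changes $f$ by $2(n-1)$ in $\ell_1$. We may therefore take $A=2n$.

Consider a constant-speed curve in $Z$ from $w^\sigma$ to $w^{-\sigma}$, parameterized on $[0,1]$. Choose a time $t_i$ at which $o_i$ vanishes. By balance, all edges entering hub $i$ vanish then.

For column $\{i,j\}$, let $x(t)$ and $y(t)$ be the norms of its weights into the two hubs, and let $r=\sqrt{x^2+y^2}$. Each of the $\ell$ preceding edge layers of the column has norm $r$. The edges incident to this column therefore carry energy at least
$$\int_0^1(\ell\dot r^2+\dot x^2+\dot y^2)\,dt,\qquad r(0)=r(1)=1.$$

If $r\le1/2$ at some time, its total variation is at least one, and this energy is at least $\ell$. Otherwise $(x,y)$ moves from one coordinate axis to the other between times $t_i$ and $t_j$, with both endpoints at radius greater than $1/2$. The energy is then at least $1/(2|t_i-t_j|)$.

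Different columns have disjoint edges. The squared length of the curve is therefore at least
$$\sum_{i<j}\min\Big\{\ell,\frac1{2|t_i-t_j|}\Big\}
\ge\frac12\sum_{k=1}^{\ell}\#\{i<j:|t_i-t_j|\le1/k\}.$$
Divide $[0,1]$ into $k$ equal intervals. By Cauchy–Schwarz, at least $(n^2/k-n)/2$ pairs share an interval. This is at least $n^2/(4k)$ because $k\le n/2$.

We may thus take $\Lambda^2=(n^2/8)\log\ell$. Lemma C.1 gives $D^2\ge(\log\ell)/(8\pi^2)\ge(\log\ell)/81$. □

*Proof of Theorem 5.1(c).* Take $m$ separate chains of $m^2$ edges from the input to hidden vertices $a_1,\dots,a_m$. Join each $a_i$ to a hidden vertex $b$ by an edge of weight $x_i$, and to a hidden vertex $b'$ by an edge $o_i$. Join each of $b,b'$ to the output by its own chain of $m^2$ edges. The graph is layered and has depth $2m^2+1$.

Let $f$ send one unit along each input chain, of which $1/m$ continues through $b$ and the remainder through $b'$. Let $g_i$ send the flow of chain $i$ entirely through $b$, and all other flow through $b'$. No flow on a chain changes, and $\|f-g_i\|_1\le4$.

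We claim that $d(w^\sigma,w^{-\sigma})\ge m/10$. Suppose a curve between these points is shorter. All edges of a chain have the same magnitude, and each chain has $m^2$ edges. Each such magnitude therefore stays within $1/10$ of its initial value. In particular, the magnitude on each input chain is at least $0.9$, and balance at $b$ gives $\|x(t)\|\le1.1$.

At a time $t_i$ when $o_i$ vanishes, balance at $a_i$ gives $|x_i(t_i)|\ge0.9$. For $j\ne i$ it follows that
$$|x_j(t_i)|\le\sqrt{1.1^2-0.9^2}<0.64.$$
The $m$ points visited at the times $t_i$ are thus pairwise more than $1/4$ apart. The curve has length at least $(m-1)/4\ge m/8$, a contradiction.

Lemma C.1 with $n=m$, $A=4$, and $\Lambda=m/10$ gives $D^2\ge m/(200\pi^2)\ge m/45^2$. □

## D Proof for Section 6

*Proof of Proposition 6.1.* Every $z\in Z$ is sign compatible with all points sufficiently close to it. Let $u$ be a curve in $Z$ parameterized by arc length. For each $t$ and all $s$ sufficiently close to $t$,
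$$d_Y(h(u(s)),h(u(t)))\le M|s-t|.$$
A map on an interval with this property is $M$-Lipschitz. Taking the infimum over curves gives
$$d_Y(h(w),h(w'))\le M\,d(w,w')\le\kappa(\Gamma)M\|w-w'\|.$$

Conversely, fix $w_0\in Z$ and let $h=d(w_0,\cdot)$. By Theorem 4.1(a), $h$ satisfies the hypothesis with $M=\pi/\sqrt8$. Its Lipschitz constant on $Z$ is at least $d(w_0,w)/\|w_0-w\|$ for every $w\ne w_0$. These ratios have supremum $\kappa(\Gamma)$ as $w_0$ and $w$ vary. □
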